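\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Pt}{\mathcal P_2}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\curl}{curl}

\title{Necessary and sufficient conditions for obtaining Wasserstein barycenters by averaging optimal transport maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T_\theta$ be the optimal map from a reference measure $\mu_0$ to a random probability measure $\mu_\theta$ on $\RR^d$, and let $\bar T$ be its expectation. Bigot and Klein gave sufficient conditions, for diffeomorphisms between compactly supported measures, under which $\bar T\#\mu_0$ is the Wasserstein barycenter of $\mu_\theta$. We give conditions that are necessary and sufficient. Our main result is that this property is local when $\mu_0$ has full support and $\bar T$ is continuous: it holds if and only if the Jacobian matrices of $T_\theta$ and $\bar T$ commute in a weak sense. The measures $\mu_\theta$ may be singular and have unbounded support, the maps $T_\theta$ may be discontinuous, and no map needs to be invertible. The same criterion holds for densities bounded above and below on a cube. Examples show that neither the support condition nor the continuity of $\bar T$ can be omitted. For an arbitrary absolutely continuous reference we give an exact criterion in terms of convex potentials. We then determine the deformable models for which averaging is exact in several cases.
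\end{abstract}

\section{Introduction}

This paper deals with the computation of the Fr\'echet mean, or barycenter, of a random probability measure for the 2-Wasserstein distance. On the real line the barycenter is found by averaging quantile functions. Equivalently, one transports a reference measure optimally to each measure of the population and pushes it forward by the mean of these maps. This recipe makes sense in every dimension, but for $d\ge2$ it may give a wrong answer. Our purpose is to determine when the answer is right.

\subsection{A general class of random probability measures}

Let $\Pt$ be the set of probability measures on $\RR^d$ with finite second moment, equipped with the Wasserstein distance $W_2$. Let $(\Theta,\mathcal A,\PP)$ be any probability space, and let $\theta\mapsto\mu_\theta\in\Pt$ be measurable with $\EE\int|y|^2d\mu_\theta(y)<\infty$. A \emph{population barycenter} is a minimizer of
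\[
J(\nu)=\tfrac12\,\EE\, W_2^2(\nu,\mu_\theta),\qquad \nu\in\Pt .
\]
One always exists \cite{LL}, and it need not be unique. A \emph{reference measure} is an absolutely continuous $\mu_0\in\Pt$. We write $T_\theta$ for the optimal map from $\mu_0$ to $\mu_\theta$, which is the gradient of a convex function $\phi_\theta$ \cite{Brenier}, and we set
\[
\bar T=\EE\, T_\theta\in L^2(\mu_0),\qquad \bar\mu=\bar T\#\mu_0 .
\]
The property under study is
\begin{description}
\item[(Bar)] $\bar\mu$ is a population barycenter.
\end{description}

\subsection{Main results}

Bigot and Klein \cite[Theorem 5.1]{BK} proved (Bar) for parametric families under the following hypotheses. All the measures have densities and are supported in a closed ball $\Omega$. The maps $T_\theta$ and $\bar T$ are $C^1$ diffeomorphisms. Finally, there are convex functions $\psi_\theta$ on $\Omega$ with
\begin{equation}\label{eq:BK}
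T_\theta\circ\bar T^{-1}=\nabla\psi_\theta\ \text{ on }\supp\bar\mu,\qquad \EE\,\psi_\theta(z)=\tfrac12|z|^2\ \text{ for all }z\in\Omega .
\end{equation}
To use this result one has to invert $\bar T$, check a global convexity property, and extend the potentials suitably outside the support of $\bar\mu$.

We show that these hypotheses can be replaced by one differential identity, which is also necessary. Suppose that $\supp\mu_0=\RR^d$, as for a Gaussian reference, and that $\bar T$ is continuous. Theorem \ref{th:main}, our main result, states that (Bar) is equivalent to each of the following properties, where $I$ denotes the identity.
\begin{description}
\item[(Opt)] Almost surely, $(\bar T,T_\theta)\#\mu_0$ is an optimal plan between $\bar\mu$ and $\mu_\theta$.
\item[(Curl)] Almost surely, the continuous vector field $\bar T\circ(I+\partial\phi_\theta)^{-1}$ is curl-free.
\end{description}
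If $\bar T$ is locally H\"older continuous with an exponent larger than $1/3$, they are also equivalent to
\begin{description}
\item[(Comm)] Almost surely, the vector measure $D^2\phi_\theta\,\bar T$ is curl-free.
\end{description}
Curls are taken in the sense of distributions. For locally Lipschitz maps, (Comm) reads
\begin{equation}\label{eq:comm}
DT_\theta\, D\bar T=D\bar T\, DT_\theta\quad\text{almost everywhere.}
\end{equation}
No regularity is required of the individual maps $T_\theta$, and the measures $\mu_\theta$ may be discrete. The continuity of $\bar T$ only means that no fixed point of $\RR^d$ is a discontinuity of $T_\theta$ with positive probability. Since (Opt) is the weak form of the first half of \eqref{eq:BK}, the theorem shows in particular that the second half is superfluous in this setting.

The theorem also applies on convex domains under a condition on the range of $\bar T$. That condition is automatic for densities bounded above and below on a cube, a common model for images.

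The hypotheses cannot simply be dropped. For $d\ge2$ and \emph{every} reference measure whose support is a convex set other than $\RR^d$, we construct smooth maps that satisfy (Opt) and \eqref{eq:comm} but not (Bar) (Proposition \ref{pr:boundary}). With a Gaussian reference, (Opt) does not imply (Bar) if $\bar T$ is allowed to jump (Proposition \ref{pr:jump}). These remaining cases are covered by Theorem \ref{th:general}, which turns \eqref{eq:BK} into a necessary and sufficient condition for every reference measure and every population. It contains the theorem of Bigot and Klein.

The necessity of our conditions leads to classification results. For example, if $d\ge3$ and $\bar T$ is smooth and satisfies a pointwise nondegeneracy condition, then (Bar) forces $T_\theta=a_\theta\bar T+b_\theta I+c_\theta$ with $a_\theta,b_\theta\in\RR$ and $c_\theta\in\RR^d$.

\subsection{Related results in the literature}

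Agueh and Carlier \cite{AC} characterized barycenters of finitely many measures by dual potentials. For populations on a compact set, duality is proved in \cite{BK}, and with attainment by Carlier, Delalande and M\'erigot \cite{CDM}. Proposition \ref{pr:dual} and Theorem \ref{th:general} follow this line of argument and extend it to unbounded supports. For finitely many measures, (Opt) is the condition of optimal coupling to the sum, whose necessity and sufficiency were studied by Knott and Smith \cite{KS} and by R\"uschendorf and Uckelmann \cite{RU}.

Apart from \cite{BK}, we know of two kinds of sufficient conditions for (Bar). The first is compatibility, which asks that all the maps $T_\theta\circ T_{\theta'}^{-1}$ be optimal \cite{BLL,PZ,WMAM}; see \cite{BBW} for a nonsmooth version. The second concerns the case $\bar T=I$, in which $\mu_0$ is called a Karcher mean. A Karcher mean is a barycenter if the identity $\bar T=I$ holds on all of $\RR^d$, or on a convex set that carries all the measures \cite{AC,ZP,PZ}; see also \cite{BBPW}. In general it need not be one \cite{ABCM,BFRT}. Note that $\bar\mu$ is the first iterate of the fixed-point scheme of \cite{ABCM,ZP}, so that (Bar) says that this scheme reaches a barycenter in one step.

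The link between compatibility and commuting Jacobians is well known for smooth maps \cite{PZ}. If all the maps are $C^1$ diffeomorphisms of $\RR^d$, the equivalence of (Opt) and \eqref{eq:comm} is likewise a consequence of the chain rule. What is new here, as far as we know, is a local condition equivalent to (Bar) for maps that need not be differentiable, continuous, injective or onto.

We borrow several tools. The parametrization of a monotone graph by the resolvent is due to Minty; see \cite{AA}. The exponent $1/3$ comes from a mollification estimate of the type used by Constantin, E and Titi \cite{CET} for Onsager's conjecture. Proposition \ref{pr:boundary} rests on a phenomenon found by Drori \cite{Drori}: a convex function with $1$-Lipschitz gradient on a half-plane may have no such extension to the plane. Our example differs from his. Finally, \eqref{eq:comm} says that $\phi_\theta$ is an entropy of the system of conservation laws with flux $\bar T$ \cite{FL}. This equation is classically known to be overdetermined for $d\ge3$, and the computation in Corollary \ref{co:rigid} is of a kind standard in that theory \cite{JK}.

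\subsection{Organisation}

Section \ref{sec:prelim} collects facts on random convex potentials. Section \ref{sec:dual} solves the dual problem, and Section \ref{sec:general} deduces the criterion for an arbitrary reference. The main theorem is proved in Section \ref{sec:main}, where its assumptions are also discussed. Section \ref{sec:appli} applies it to deformable models, and Section \ref{sec:persp} lists what is left open.

\section{Random optimal maps and their potentials}\label{sec:prelim}

\subsection{Definitions and notation}

We set $q(x)=|x|^2/2$ and $M(\nu)=\int q\,d\nu$. The conjugate of a convex function $\psi$ is $\psi^*$, and its subdifferential is $\partial\psi$. We use the following standard facts \cite{Rock,Villani}. A subset of $\RR^d\times\RR^d$ is cyclically monotone if and only if it lies in the graph of $\partial\psi$ for some proper lower semicontinuous (l.s.c.) convex $\psi$. A plan between two elements of $\Pt$ is optimal if and only if its support is cyclically monotone. If the first marginal has a density, the optimal plan is unique and is induced by a map. By \cite{FGM}, we may take $(\theta,x)\mapsto T_\theta(x)$ jointly measurable.

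Let $u$ be a finite convex function on an open convex set $U$. Its Lipschitz constant on a compact subset of $U$ is at most a constant times $\max_{x\in Z}|u(x)|$, for a finite set $Z\subset U$ independent of $u$. Hence a random convex function that is integrable at each point has integrable local Lipschitz constants. This justifies the exchanges of $\EE$ with local integrals and directional derivatives made below.

Extend $u$ to an l.s.c.\ convex function equal to $+\infty$ outside $\overline U$. Its resolvent
\[
R_u=(I+\partial u)^{-1}=\nabla(u+q)^*
\]
is a $1$-Lipschitz gradient field on $\RR^d$. We use it on the open set
\[
R_u^{-1}(U)=\{x+\xi:\ x\in U,\ \xi\in\partial u(x)\},
\]
where $R_u(x+\xi)=x$. The preimage under $R_u$ of a compact subset of $U$ is compact.

\begin{lem}\label{le:dense}
Let $u$ be convex on an open convex set $B$, let $\psi$ be proper, l.s.c.\ and convex on $\RR^d$, and let $F:B\to\RR^d$ be continuous. If $\partial u(x)$ meets $\partial\psi(F(x))$ for all $x$ in a dense subset of $B$, then $\partial u(x)\subset\partial\psi(F(x))$ for all $x\in B$.
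\end{lem}

\begin{proof}
Fix $x\in B$, $\xi\in\partial u(x)$ and a unit vector $e$. Choose $x_k\to x$ in the dense set with $(x_k-x)/|x_k-x|\to e$, and $\eta_k\in\partial u(x_k)\cap\partial\psi(F(x_k))$. The $\eta_k$ are bounded. Any cluster point $\eta$ belongs to $\partial\psi(F(x))$, and $\la\eta,e\ra\ge\la\xi,e\ra$ because $\partial u$ is monotone. Thus no hyperplane strictly separates $\xi$ from the nonempty closed convex set $\partial\psi(F(x))$.
\end{proof}

\subsection{About the continuity of $\bar T$}

The next assumption is not used in Sections \ref{sec:dual} and \ref{sec:general}.

\begin{ass}\label{as:cont}
There are an open convex set $U$ with $\mu_0(U)=1$ and convex functions $\phi_\theta:U\to\RR$, integrable in $\theta$ at each point, such that $T_\theta=\nabla\phi_\theta$ $\mu_0$-almost everywhere. The function $\bar\phi=\EE\phi_\theta$ is differentiable, and hence $C^1$, on $U$.
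\end{ass}

Let $\rho_\delta=\delta^{-d}\rho(\cdot/\delta)$ be a standard nonnegative mollifier supported in the ball of radius $\delta$. Given potentials $\phi_\theta$ on $U$, we always use the version
\begin{equation}\label{eq:version}
T_\theta(x)=\lim_{\delta\to0}\nabla(\rho_\delta*\phi_\theta)(x)
=\lim_{\delta\to0}\int\frac{\phi_\theta(x-\delta y)-\phi_\theta(x)}{\delta}\,\nabla\rho(y)\,dy .
\end{equation}
The limit exists at every $x\in U$, since $\phi_\theta$ has one-sided directional derivatives. It is jointly measurable and belongs to $\partial\phi_\theta(x)$. Averaging the subgradient inequalities gives $\bar T(x)\in\partial\bar\phi(x)$. Under Assumption \ref{as:cont} we therefore have $\bar T=\nabla\bar\phi$ everywhere on $U$.

\begin{lem}\label{le:cont}
Suppose that $\supp\mu_0$ is convex, and let $U$ be its interior. Then potentials $\phi_\theta$ as in the first sentence of Assumption \ref{as:cont} exist, and they are unique up to additive constants. Moreover, the following are equivalent: $\bar\phi$ is differentiable on $U$; the map $\bar T$ has a continuous version on $U$; for each fixed $x\in U$, $\phi_\theta$ is almost surely differentiable at $x$.
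\end{lem}

\begin{proof}
The boundary of $U$ is Lebesgue negligible, so $\mu_0(U)=1$. For $\mu\in\Pt$, a potential $\phi_\mu$ of the optimal map from $\mu_0$ to $\mu$ is finite on a dense subset of $U$, hence on $U$. By Lemma \ref{le:dense} with $F=I$, it is unique on $U$ once it is required to vanish at a given point.

Let $K\subset U$ be compact, and take $r>0$ such that its closed $3r$-neighbourhood lies in $U$. If $x\in K$ and $0\ne\xi\in\partial\phi_\mu(x)$, monotonicity gives $|\nabla\phi_\mu|\ge|\xi|/3$ almost everywhere on the ball of radius $r$ centered at $x+2r\xi/|\xi|$. The $\mu_0$-masses of these balls are bounded below. Hence $|\xi|\le c_K\int|y|\,d\mu(y)$.

If $\mu_k\to\mu$ in $\Pt$, the $\phi_{\mu_k}$ are therefore relatively compact for locally uniform convergence. Along a convergent subsequence the gradients converge almost everywhere, so the limit is $\phi_\mu$. Thus $\mu\mapsto\phi_\mu(x)$ is continuous, and $\phi_\theta(x)=\phi_{\mu_\theta}(x)$ is measurable and integrable.

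The first equivalence follows from Lemma \ref{le:dense} with $u=\bar\phi$ and $\psi=q$. The second holds because the nonnegative quantity $\phi_\theta'(x;e)+\phi_\theta'(x;-e)$ has expectation $\bar\phi'(x;e)+\bar\phi'(x;-e)$.
\end{proof}

\section{Dual formulation without compactness}\label{sec:dual}

Let $\Gamma(\nu,\mu)$ be the maximum of $\int\la z,y\ra\,d\gamma(z,y)$ over all plans $\gamma$ between $\nu$ and $\mu$. Expanding the square gives
\begin{equation}\label{eq:expand}
J(\delta_0)-J(\nu)=\EE\,\Gamma(\nu,\mu_\theta)-M(\nu).
\end{equation}
We denote the supremum of this quantity by $m=J(\delta_0)-\inf J$. A family of convex functions $\psi_\theta:\RR^d\to\RR$ is called \emph{feasible} if $\psi_\theta(z)$ is integrable in $\theta$ and $\EE\psi_\theta(z)\le q(z)$ for every $z$.

\begin{prop}\label{pr:dual}
One has $m=\min\EE\int\psi_\theta^*\,d\mu_\theta$, where the minimum is over feasible families and is attained.
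\end{prop}

\begin{proof}
1. If $(\psi_\theta)$ is feasible and $\nu$ is finitely supported, Fenchel's inequality bounds \eqref{eq:expand} by $\EE\int\psi^*_\theta\,d\mu_\theta$. Such $\nu$ are dense in $\Pt$, so $m\le\EE\int\psi_\theta^*\,d\mu_\theta$.

\medskip
2. Choose random measures $\mu_\theta^n$, each taking finitely many values, all finitely supported, such that $\sum_n\EE W_2^2(\mu_\theta^n,\mu_\theta)<\infty$. The corresponding functionals satisfy $\sqrt{J_n}\to\sqrt J$ uniformly, so the corresponding values $m_n$ tend to $m$.

Fix $n$, and let $\mu^n_\theta$ take the values $\nu_i$ with probabilities $\lambda_i>0$. Let $\pi$ maximize $\int q(\sum_i\lambda_iy_i)\,d\pi$ over the couplings of the $\nu_i$, and let $\nu$ be the law of $\sum_i\lambda_iy_i$ under $\pi$. The maximum equals $M(\nu)$. Since $\sum_i\lambda_i\Gamma(\nu,\nu_i)\ge2M(\nu)$, it is at most $m_n$. Linear programming duality gives functions $h_i$ on $\supp\nu_i$ with
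\[
\sum_i\lambda_ih_i(y_i)\ge q\Big(\sum_i\lambda_iy_i\Big),\qquad \sum_i\lambda_i\int h_i\,d\nu_i=M(\nu).
\]
Adding constants of mean zero, we may assume that $\int h_i\,d\nu_i=M(\nu)$ for each $i$. On the event $\mu_\theta^n=\nu_i$, put $\psi_\theta^n(z)=\max_y\{\la z,y\ra-h_i(y)\}$. This family is feasible, because $\la z,y\ra-q(y)\le q(z)$ for all $y$. It also satisfies
\begin{equation}\label{eq:approx}
\int(\psi^n_\theta)^*\,d\mu_\theta^n\le m_n,\qquad
\psi_\theta^n(z)\ge\int\la z,y\ra\,d\mu^n_\theta(y)-m_n\ge-k_\theta(1+|z|),
\end{equation}
where $k_\theta=\sup_nm_n+\int|y|\,d\mu_\theta+\sup_nW_2(\mu_\theta^n,\mu_\theta)$ is integrable.

\medskip
3. By feasibility and \eqref{eq:approx}, the sequence $(\psi^n)$ is bounded in $L^1(\PP\otimes\mathcal N(0,I))$. By Koml\'os' theorem \cite{Komlos}, a bounded sequence in $L^1$ has a subsequence whose Ces\`aro means converge almost everywhere to an integrable function. For almost every $\theta$, these means are convex functions that converge on a dense set. They therefore converge everywhere to a finite convex function $\psi_\theta$ \cite[Theorem 10.8]{Rock}. Fatou's lemma shows that $(\psi_\theta)$ is feasible.

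For a finite set $Z\subset\mathbb Q^d$, write $\psi^Z(y)=\max_{z\in Z}\{\la z,y\ra-\psi(z)\}\le\psi^*(y)$. This function is Lipschitz in $y$ with constant $\max_Z|z|$. Hence \eqref{eq:approx} gives $\limsup_n\int(\psi_\theta^n)^Zd\mu_\theta\le m$ almost surely. The integral $\int\psi^Zd\mu_\theta$ is a convex continuous function of $(\psi(z))_{z\in Z}$, so $\int\psi_\theta^Z\,d\mu_\theta\le m$. Letting $Z$ increase to $\mathbb Q^d$ yields $\int\psi_\theta^*\,d\mu_\theta\le m$ almost surely.
\end{proof}

\section{A characterization for an arbitrary reference measure}\label{sec:general}

\begin{theo}\label{th:general}
Let $\mu_0$ be any reference measure. Then {\rm(Bar)} holds if and only if there exist a convex Borel set $G$, with $\bar\mu(G)=1$ and $\mu_\theta(\overline G)=1$ almost surely, and convex functions $\psi_\theta:G\to\RR$, jointly measurable and integrable in $\theta$ at each point, such that
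\begin{align}
&T_\theta(x)\in\partial\psi_\theta(\bar T(x))\quad\text{for $\PP\otimes\mu_0$-almost every }(\theta,x),\label{eq:cert1}\\
&\EE\psi_\theta\le q\ \text{ on }G,\quad\text{with equality $\bar\mu$-almost everywhere.}\label{eq:cert2}
\end{align}
In that case one can take $G=\RR^d$, with $T_\theta=\nabla\psi_\theta\circ\bar T$ almost everywhere. Moreover, {\rm(Opt)} then holds and
\begin{equation}\label{eq:value}
\min J=\frac12\,\EE\int|T_\theta-\bar T|^2\,d\mu_0 .
\end{equation}
\end{theo}

\begin{proof}
Using the plans $(\bar T,T_\theta)\#\mu_0$, we get $\EE\Gamma(\bar\mu,\mu_\theta)\ge\EE\int\la\bar T,T_\theta\ra\,d\mu_0=2M(\bar\mu)$. Hence
\begin{equation}\label{eq:chain}
m\ge J(\delta_0)-J(\bar\mu)\ge M(\bar\mu).
\end{equation}
Equality on the left is (Bar), and equality on the right is (Opt). The identity $m=M(\bar\mu)$ is a rewriting of \eqref{eq:value}.

\medskip
a) Assume \eqref{eq:cert1} and \eqref{eq:cert2}, and take conjugates over $G$. Then $\psi_\theta^*(T_\theta)=\la T_\theta,\bar T\ra-\psi_\theta(\bar T)$ almost everywhere. For any $z_0\in G$, this is bounded below by the integrable function $\la T_\theta,z_0\ra-\psi_\theta(z_0)$. We may thus integrate first in $\theta$, which gives $\EE\int\psi_\theta^*\,d\mu_\theta=M(\bar\mu)$.

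By Fenchel's inequality and \eqref{eq:cert2}, $J(\delta_0)-J(\nu)\le M(\bar\mu)$ for every finitely supported $\nu$ in $G$. By density, this extends to every $\nu\in\Pt$ carried by $\overline G$. The projection onto $\overline G$ is $1$-Lipschitz and fixes almost every $\mu_\theta$, so projecting $\nu$ does not increase $J$. Thus $m\le M(\bar\mu)$, and both inequalities in \eqref{eq:chain} are equalities.

\medskip
b) Assume (Bar). Comparing $\bar\mu$ with its dilates in \eqref{eq:expand}, we see that $t\,\EE\Gamma(\bar\mu,\mu_\theta)-t^2M(\bar\mu)$ is maximal over $t>0$ at $t=1$. Therefore $\EE\Gamma(\bar\mu,\mu_\theta)=2M(\bar\mu)$ and $m=M(\bar\mu)$.

Let $(\psi_\theta)$ be the minimizer constructed in Proposition \ref{pr:dual}. Feasibility and the lower bound in \eqref{eq:approx} show that $\psi_\theta(\bar T)$ is $\PP\otimes\mu_0$-integrable. We can then write
\[
0=m-M(\bar\mu)=\EE\int\big[\psi_\theta^*(T_\theta)+\psi_\theta(\bar T)-\la T_\theta,\bar T\ra\big]d\mu_0+\int(q-\EE\psi_\theta)\,d\bar\mu .
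\]
Both integrands are nonnegative, which proves \eqref{eq:cert1} and \eqref{eq:cert2} with $G=\RR^d$. Finally, if $\EE\psi_\theta(z)=q(z)$, $|e|=1$ and $t>0$, then
\[
\EE\big[\psi_\theta'(z;e)+\psi_\theta'(z;-e)\big]\le\frac1t\,\EE\big[\psi_\theta(z+te)+\psi_\theta(z-te)-2\psi_\theta(z)\big]\le t .
\]
So $\psi_\theta$ is almost surely differentiable at such a point $z$. By Fubini's theorem, $T_\theta=\nabla\psi_\theta\circ\bar T$ almost everywhere.
\end{proof}

Theorem 5.1 of \cite{BK} is the ``if'' part in the case where $G$ is a ball, the maps are diffeomorphisms, and equality holds everywhere in \eqref{eq:cert2}.

\section{A local characterization of the averaging formula}\label{sec:main}

We now eliminate the unknown functions $\psi_\theta$. Two deterministic lemmas are needed. In both, $u$ and $v$ are convex functions on an open convex set $U$, and $v$ is $C^1$. The Hessian $D^2u$ is a Radon measure with values in the positive semidefinite matrices, so the product $D^2u\,\nabla v$ is well defined.

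\begin{lem}\label{le:nec}
Let $B\subset U$ be open and convex. Suppose that $\{(\nabla v(x),\xi_x):x\in D\}$ is cyclically monotone, where $D$ is dense in $B$ and $\xi_x\in\partial u(x)$. Then $\nabla v\circ R_u$ is curl-free on $R_u^{-1}(B)$, and $D^2u\,\nabla v$ is curl-free on $B$.
\end{lem}

\begin{proof}
The given set lies in the graph of some $\partial\psi$. By Lemma \ref{le:dense}, $\partial u(x)\subset\partial\psi(\nabla v(x))$ for all $x\in B$. Hence, for $x,x'\in B$, $\xi\in\partial u(x)$ and $\xi'\in\partial u(x')$, the values $\psi^*(\xi)$ and $\psi^*(\xi')$ are finite and
\begin{equation}\label{eq:sub}
\psi^*(\xi')-\psi^*(\xi)\ge\la\nabla v(x),\xi'-\xi\ra .
\end{equation}
Define $H(x+\xi)=v(x)+\psi^*(\xi)$ on $R_u^{-1}(B)$, and let $F=\nabla v\circ R_u$. Adding the convexity inequality for $v$ to \eqref{eq:sub}, and then exchanging the two points, we get
\[
\la F(w),w'-w\ra\le H(w')-H(w)\le\la F(w'),w'-w\ra .
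\]
Since $F$ is continuous, $F=\nabla H$.

The function $h=\psi^*(\nabla u)$ is defined almost everywhere on $B$ and is locally bounded by \eqref{eq:sub}. Apply \eqref{eq:sub} with $x'=x+te$, divide by $t>0$ and let $t\to0$. The difference quotients of $\nabla u$ converge to $D^2u\,e$ weakly as Radon measures, and $\nabla v$ is continuous. Thus $\partial_eh\ge\la D^2u\,\nabla v,e\ra$ as distributions. Using $-e$ as well, we obtain $D^2u\,\nabla v=\nabla h$.
\end{proof}

The converse is the central step, since it derives inequalities from an identity. The idea is to run a gradient flow along the graph of $\partial u$. The energy of this flow splits into two parts, and the monotonicity of the graph makes each part decrease.

\begin{lem}\label{le:suf}
Suppose that $v$ is strictly convex and that $\nabla v\circ R_u$ is curl-free on $R_u^{-1}(U)$. Then each $x_0\in U$ has a neighbourhood $B'$ such that $\{(\nabla v(x),\xi):x\in B',\ \xi\in\partial u(x)\}$ is cyclically monotone.
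\end{lem}

\begin{proof}
The set $R_u^{-1}(x_0)=x_0+\partial u(x_0)$ is compact and convex, so it has an open convex neighbourhood $N\subset R_u^{-1}(U)$. By Poincar\'e's lemma, $\nabla v\circ R_u=\nabla H$ on $N$ for some $H\in C^1(N)$. Choose a closed ball $B\subset U$ centered at $x_0$, small enough that the compact set $K=R_u^{-1}(B)$ lies in $N$.

Put $V_a(x)=v(x)-\la\nabla v(a),x\ra$. The function $V_{x_0}$ has a strict minimum at $x_0$. By continuity, there is an open ball $B'\subset B$ centered at $x_0$ such that
\begin{equation}\label{eq:trap}
V_a(b)<\min_{\partial B}V_a\qquad\text{for all }a,b\in B'.
\end{equation}
For $w\in N$, write $x=R_u(w)$ and $\xi=w-x$, and define
\[
h(w)=H(w)-v(x),\qquad g_a(w)=h(w)-\la\nabla v(a),\xi\ra .
\]
Along any Lipschitz curve $w(t)$ in $N$, the curves $x(t)$ and $\xi(t)$ are Lipschitz, and for almost every $t$
\begin{equation}\label{eq:deriv}
\frac d{dt}V_a(x)=\la\nabla V_a(x),\dot x\ra,\qquad
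\frac d{dt}g_a(w)=\la\nabla V_a(x),\dot\xi\ra,\qquad
\la\dot x,\dot\xi\ra\ge0 .
\end{equation}
The last relation is the monotonicity of $\partial u$. The second shows that $g_a$ is constant on the convex set $a+\partial u(a)$.

Fix $a,b\in B'$, $\xi_a\in\partial u(a)$ and $\xi_b\in\partial u(b)$. By Peano's theorem, the equation
\[
\dot w=-\nabla V_a(R_u(w)),\qquad w(0)=b+\xi_b,
\]
has a maximal solution in $N$. Along it $\nabla V_a(x)=-\dot x-\dot\xi$, so \eqref{eq:deriv} gives
\[
\frac d{dt}V_a(x)\le0,\qquad\frac d{dt}g_a(w)\le0,\qquad\frac d{dt}\big[V_a(x)+g_a(w)\big]=-|\nabla V_a(x)|^2 .
\]
By the first inequality and \eqref{eq:trap}, $x(t)$ never reaches $\partial B$. So $w(t)$ stays in $K$ and is defined for all $t\ge0$. By the third relation, $|\nabla V_a(x(t))|^2$ is integrable on $[0,\infty)$. Hence $w(t)$ has a cluster point $w_\infty\in K$ with $\nabla V_a(R_u(w_\infty))=0$. Strict convexity forces $w_\infty\in a+\partial u(a)$. The second inequality now gives $g_a(b+\xi_b)\ge g_a(w_\infty)=g_a(a+\xi_a)$, that is,
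\[
\la\nabla v(a),\xi_b-\xi_a\ra\le h(b+\xi_b)-h(a+\xi_a).
\]
Summing this inequality along a cycle proves the lemma.
\end{proof}

To pass from local to global optimality we use the following condition. It places no restriction on the maps when $U=\RR^d$.

\begin{ass}\label{as:range}
Either $U=\RR^d$, or $\bar T$ is a bijection from $U$ onto an open convex set $G$ such that $\mu_\theta(\overline G)=1$ almost surely.
\end{ass}

In the next statement, (Curl) is understood on $R_{\phi_\theta}^{-1}(U)$ and (Comm) on $U$.

\begin{theo}\label{th:main}
Suppose that Assumptions \ref{as:cont} and \ref{as:range} hold.
\begin{enumerate}
\item[(i)] One has {\rm(Curl)} $\Rightarrow$ {\rm(Bar)} $\Rightarrow$ {\rm(Opt)}.
\item[(ii)] If $U\subset\supp\mu_0$, then {\rm(Bar)}, {\rm(Opt)} and {\rm(Curl)} are equivalent.
\item[(iii)] {\rm(Curl)} implies {\rm(Comm)}. The converse holds if $\bar T$ is locally $\alpha$-H\"older on $U$ for some $\alpha\in(1/3,1]$.
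\end{enumerate}
In particular, {\rm(Bar)}, {\rm(Opt)} and {\rm(Curl)} are equivalent whenever $\supp\mu_0=\RR^d$ and $\bar T$ has a continuous version.
\end{theo}

\begin{proof}
a) Theorem \ref{th:general} gives (Bar) $\Rightarrow$ (Opt). Assume (Opt) and $U\subset\supp\mu_0$. For almost every $\theta$, the pairs $(\bar T(x),T_\theta(x))$ form a cyclically monotone set as $x$ ranges over a set of full $\mu_0$-measure. Such a set is dense in $U$. Lemma \ref{le:nec} then gives both (Curl) and (Comm). This step does not use Assumption \ref{as:range}.

\medskip
b) We prove (Curl) $\Rightarrow$ (Bar), first in the second case of Assumption \ref{as:range}. The function $\bar\phi$ is strictly convex because its gradient is injective, and $\bar T:U\to G$ is a homeomorphism by invariance of domain. Put $S_\theta=T_\theta\circ\bar T^{-1}$, so that $\EE S_\theta(z)=z$ for all $z\in G$.

By Lemma \ref{le:suf}, for almost every $\theta$, each point of $G$ has a convex neighbourhood on which $S_\theta$ is a selection of the subdifferential of a convex function. Such a function is recovered, up to a constant, by integrating $S_\theta$ along segments. Since $G$ is simply connected, the local functions can be glued into one function $\psi_\theta$ on $G$. It is locally convex on a convex set, hence convex. Fixing $z_0\in G$, we may normalize it so that
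\[
\psi_\theta(z)=q(z_0)+\int_0^1\big\la S_\theta(z_0+t(z-z_0)),z-z_0\big\ra\,dt .
\]
This formula shows that $\psi_\theta(z)$ is jointly measurable and integrable in $\theta$, and that $\EE\psi_\theta=q$ on $G$. Since $T_\theta\in\partial\psi_\theta(\bar T)$, Theorem \ref{th:general} gives (Bar).

Now let $U=\RR^d$. For $\varepsilon>0$, put $v=\bar\phi+\varepsilon q$. Then $\nabla v$ is a homeomorphism of $\RR^d$. The field
\[
\nabla v\circ R_{\phi_\theta}=\bar T\circ R_{\phi_\theta}+\varepsilon R_{\phi_\theta}
\]
is curl-free, because the resolvent is a gradient. As above, $T_\theta\circ(\nabla v)^{-1}$ is a selection of the subdifferential of a convex function on $\RR^d$. Adding $\varepsilon\nabla v^*$, we see that the same is true of
\[
S_\theta=(T_\theta+\varepsilon I)\circ(\nabla v)^{-1},
\]
and $\EE S_\theta=I$. The map $T_\theta+\varepsilon I$ is optimal from $\mu_0$ to $\mu_\theta^\varepsilon=(T_\theta+\varepsilon I)\#\mu_0$. The preceding argument, with $G=\RR^d$, shows that $\bar\mu^\varepsilon=\nabla v\#\mu_0$ is a barycenter of $\mu_\theta^\varepsilon$. Both $W_2(\mu_\theta^\varepsilon,\mu_\theta)$ and $W_2(\bar\mu^\varepsilon,\bar\mu)$ are at most $\varepsilon\sqrt{2M(\mu_0)}$. Letting $\varepsilon\to0$ in
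\[
\EE W_2^2(\bar\mu^\varepsilon,\mu_\theta^\varepsilon)\le\EE W_2^2(\nu,\mu_\theta^\varepsilon),\qquad\nu\in\Pt,
\]
gives (Bar). This proves (i) and (ii). The last sentence of the theorem follows from Lemma \ref{le:cont}.

\medskip
c) We prove (iii). For convex $u$, both $R_u$ and $D^2u\,x=\nabla(\la x,\nabla u\ra-u)$ are gradients. So neither (Curl) nor (Comm) changes if $\bar T$ is replaced by $\nabla v$, where now $v=\bar\phi+q$. Then (Curl) $\Rightarrow$ (Comm) follows from Lemmas \ref{le:suf} and \ref{le:nec}.

Conversely, assume (Comm) and the H\"older condition. Take concentric balls $B'\subset B\subset U$, with $B'$ open and $B$ closed, that satisfy \eqref{eq:trap}. This condition involves only $v$, and countably many such $B'$ cover $U$. For $a,b\in B'$, let $x(t)$ solve $\dot x=-\nabla V_a(x)$ with $x(0)=b$. This curve does not depend on $\theta$. It stays in $B$ by \eqref{eq:trap}, and $|x(t)-a|\le e^{-t}|b-a|$ because $v-q$ is convex.

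Fix $\theta$ for which (Comm) holds, and write $u=\phi_\theta$. There is a distribution $h$ on $U$ with $\nabla h=D^2u\,\nabla v$. For small $\delta$, put $u_\delta=\rho_\delta*u$, $h_\delta=\rho_\delta*h$ and $g_\delta=h_\delta-\la\nabla v(a),\nabla u_\delta\ra$. On $B$ we have
\begin{equation}\label{eq:gdelta}
\nabla g_\delta(x)=\int\rho_\delta(x-y)\,D^2u(dy)\,\nabla V_a(y).
\end{equation}
For a positive semidefinite matrix $A$ and vectors $p,p'$,
\[
-\la Ap,p'\ra\le\tfrac14\la A(p-p'),p-p'\ra\le\tfrac14|p-p'|^2\operatorname{tr}A .
\]
Apply this in \eqref{eq:gdelta} with $p=\nabla V_a(y)$ and $p'=\nabla V_a(x(t))$. Denoting by $c$ constants independent of $\theta$ and $\delta$, we obtain
\[
\frac d{dt}g_\delta(x(t))\le c\,\delta^{2\alpha}\Delta u_\delta(x(t)).
\]
At time $t_\delta=\log(1/\delta)$ we have $|x(t_\delta)-a|\le c\delta$. Since $\nabla V_a(a)=0$, \eqref{eq:gdelta} gives $|\nabla g_\delta|\le c\,\delta^\alpha\Delta u_\delta$ on the segment from $x(t_\delta)$ to $a$. Hence $g_\delta(a)-g_\delta(b)\le\eta_\delta$, where
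\[
\eta_\delta(\theta,a,b)=c\,\delta^{2\alpha}\int_0^{t_\delta}\Delta u_\delta(x(t))\,dt+c\,\delta^{1+\alpha}\int_0^1\Delta u_\delta\big(a+s(x(t_\delta)-a)\big)\,ds\ \ge0 .
\]
In other words,
\begin{equation}\label{eq:almost}
\la\nabla v(a),\nabla u_\delta(b)-\nabla u_\delta(a)\ra\le h_\delta(b)-h_\delta(a)+\eta_\delta(\theta,a,b).
\end{equation}

The regularity of the mean map controls the error. Indeed, for $x\in B$,
\[
\EE\,\Delta(\rho_\delta*\phi_\theta)(x)=\int\la\nabla\rho_\delta(y),\bar T(x-y)-\bar T(x)\ra\,dy\le c\,\delta^{\alpha-1},
\]
so that
\[
\EE\,\eta_\delta(\theta,a,b)\le c\,\delta^{3\alpha-1}\log(1/\delta)+c\,\delta^{2\alpha}.
\]
This bound is summable along $\delta=2^{-k}$. Thus, almost surely, $\eta_\delta(\theta,a,b)\to0$ along this sequence for all $a,b\in B'\cap\mathbb Q^d$. Sum \eqref{eq:almost} along a cycle of such points, which cancels $h_\delta$, and pass to the limit using \eqref{eq:version}. We find that $\{(\nabla v(a),T_\theta(a)):a\in B'\cap\mathbb Q^d\}$ is almost surely cyclically monotone. By Lemma \ref{le:nec}, $\nabla v\circ R_u$ is curl-free on $R_u^{-1}(B')$. Covering $U$ by countably many $B'$ gives (Curl).
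\end{proof}

\begin{rem}\label{re:comm}
Write $(\curl F)_{ij}=\partial_iF_j-\partial_jF_i$. Mollifying $\phi_\theta$ shows that
\[
\curl(D^2\phi_\theta\,\bar T)=D\bar T\,D^2\phi_\theta-D^2\phi_\theta\,D\bar T .
\]
This holds as an identity between measures if $\bar T$ is $C^1$. It holds between locally integrable functions if $\bar T$ is locally Lipschitz and $T_\theta\in W^{1,1}_{\rm loc}$. In the latter case (Comm) is exactly \eqref{eq:comm}.
\end{rem}

We now discuss the two assumptions. They hold in the following compactly supported model.

\begin{prop}\label{pr:cube}
Let $U=(0,1)^d$. Suppose that $\mu_0$ and each $\mu_\theta$ are carried by $U$, with densities bounded away from $0$ and $\infty$ on $U$. The bounds may depend on $\theta$. Then Assumptions \ref{as:cont} and \ref{as:range} hold with $G=U$, so that {\rm(Bar)}, {\rm(Opt)} and {\rm(Curl)} are equivalent.
\end{prop}

\begin{proof}
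By Caffarelli's theorem \cite{Caf}, the optimal map between two such densities on bounded convex domains extends to a homeomorphism of their closures. Symmetrize $\mu_0$ and $\mu_\theta$ across a facet of the cube. By uniqueness, the optimal map between the symmetrized measures commutes with the reflection. It therefore sends the facet into itself. By monotonicity it also sends each half into itself, so it restricts to $T_\theta$.

Consequently $\bar T$ is continuous on $\overline U$, by dominated convergence, and it maps each facet into itself. It is injective on $U$ because the $\phi_\theta$ are strictly convex. By invariance of domain, $\bar T(U)$ is an open subset of $U$. It is also closed in $U$, since it equals $\bar T(\overline U)\cap U$. Hence $\bar T(U)=U$, and Lemma \ref{le:cont} completes the proof.
\end{proof}

Without a condition on the range of $\bar T$, the theorem fails for every convex support other than $\RR^d$.

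\begin{prop}\label{pr:boundary}
Let $d\ge2$ and $S=\supp\mu_0$. Suppose that there are two tangent open balls, one contained in $S$ and the other disjoint from $S$. This is the case if $S$ is convex and $S\ne\RR^d$. Then there are two equally likely absolutely continuous measures $\mu_\pm$ whose optimal maps are smooth near $S$, injective on $S$, and have positive definite Jacobians, such that $\bar T=I$ on $S$ and $\mu_0$ is not a barycenter. Thus {\rm(Opt)} and \eqref{eq:comm} hold, but {\rm(Bar)} fails.
\end{prop}

\begin{proof}
Write $x=(x',x_d)$, and consider the norm $p(x)=(a^2|x'|^2+b^2x_d^2)^{1/2}$, with $b=5/2$ and $0<a<b$. For $x_d>0$ and $s=bx_d/p(x)\in(0,1]$, a direct computation gives
\[
x_d\,\Delta p(x)\le\frac sb\big[(d-1)a^2+b^2(1-s^2)\big]\le\frac{(d-1)a^2}{b}+\frac{5}{3\sqrt3}.
\]
Since $5/(3\sqrt3)<0.963$, we can fix $a$ so that the right side is at most $0.97$. As $\Delta p$ is homogeneous of degree $-1$, the set $N=\{0\}\cup\{x\ne0:\Delta p(x)\ge1\}$ is compact. It lies in $\{x_d\le0.97\}$, and $0\le D^2p\le I$ outside it.

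Let $y_0=\frac98e_d$, so that $\nabla p(y_0)=\frac52e_d$. Let $x_0=te_1+2e_d$, with $t$ so large that $\partial_dp(x_0)<\frac14$. The last coordinate of
\[
z=y_0+\nabla p(x_0)-\nabla p(y_0)
\]
is less than $-\frac98$, so $|z|>|y_0|$.

The problem is invariant under similarities. Shrinking one ball if necessary, we may assume that the balls are $B^\pm=B((1\pm r)e_d,r)$, with $B^+\subset S$, $B^-\cap S=\emptyset$, and $r$ as large as we wish. Take $r$ so large that $x_0,y_0\in B^+$, and that $B^-$ contains every point with $x_d\le0.98$ at distance at most $10$ from $N$. Then no segment of length at most $10$ with endpoints in $S$ meets $N$. It follows that
\[
p(y)-p(x)-\la\nabla p(x),y-x\ra\le\tfrac12|y-x|^2\qquad\text{for all }x,y\in S .
\]
Indeed, this is Taylor's formula if $|y-x|\le10$, and in any case the left side is at most $5|y-x|$. Hence $I-\nabla p$ is cyclically monotone on $S$.

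For $0<\tau<1$, put
\[
\phi_+=(1-\tau)q+2\tau p,\qquad\phi_-=(1-\tau)q+2\tau(q-p),\qquad\mu_\pm=\nabla\phi_\pm\#\mu_0 .
\]
The maps $\nabla\phi_\pm$ are cyclically monotone and strongly monotone on $S$, their Jacobians lie between $(1-\tau)I$ and $(1+\tau)I$, and their mean is $I$. They therefore have the stated properties.

Suppose that $\mu_0$ is a barycenter, and let $\psi_\pm$ be the functions on $\RR^d$ given by Theorem \ref{th:general}. By Lemma \ref{le:dense}, $\psi_\pm-\phi_\pm$ is constant on $B^+$. By \eqref{eq:cert2}, the two constants add up to zero. Convexity and \eqref{eq:cert2} then give
\[
\phi_+(x_0)+\la\nabla\phi_+(x_0),z-x_0\ra+\phi_-(y_0)+\la\nabla\phi_-(y_0),z-y_0\ra\le\psi_+(z)+\psi_-(z)\le|z|^2 .
\]
Since $p(x)=\la\nabla p(x),x\ra$, the left side tends to $2|z|^2-|y_0|^2>|z|^2$ as $\tau\to1$. This is a contradiction for $\tau$ close to $1$.
\end{proof}

In particular, the informal statement in \cite[Section 1.2]{BK} that $\bar T=I$ on $\supp\mu_0$ suffices must be read together with the second half of \eqref{eq:BK}, even when the support is a ball.

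The continuity of $\bar T$ cannot be omitted either.

\begin{prop}\label{pr:jump}
Let $d\ge2$ and $\mu_0=\mathcal N(0,I)$. There are two equally likely measures for which {\rm(Opt)} holds and {\rm(Bar)} fails.
\end{prop}

\begin{proof}
Take unit vectors $f_1,f_2$ with $\kappa=\la f_1,f_2\ra\in(0,1)$. Let $\sigma_i(x)=\operatorname{sign}\la f_i,x\ra$, and let $T_i=2\sigma_if_i$, which is the gradient of $2|\la f_i,\cdot\ra|$. Then $\bar T=\sigma_1f_1+\sigma_2f_2$ satisfies $T_i\circ\bar T=T_i$ almost everywhere, so (Opt) holds. Inserting the uniform measure on $\{\pm(f_1+f_2)\}$ in \eqref{eq:expand} gives
\[
m\ge1+\kappa>1+\kappa\int\sigma_1\sigma_2\,d\mu_0=M(\bar\mu),
\]
whereas (Bar) would imply $m=M(\bar\mu)$.
\end{proof}

\section{Applications to deformable models}\label{sec:appli}

In a deformable model one starts from a template $\mu_0$ and a random gradient map $T_\theta$, and one observes $\mu_\theta=T_\theta\#\mu_0$. Part (i) of Theorem \ref{th:main} does not require the template to fill $U$. So if the deformations are defined on all of $\RR^d$ and satisfy Assumption \ref{as:cont} and (Curl) there, then (Bar) holds for every template that meets the moment conditions, compactly supported or not. The necessary conditions allow us to describe all the exact models in three situations.

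\subsection{Deformations with an affine mean}

The applications in \cite[Section 6]{BK} concern affine maps $T_\theta$. Here only their mean is affine, and the condition obtained is exact.

\begin{coro}
Suppose that $\supp\mu_0=\RR^d$ and $\bar T(x)=\bar Ax+\bar b$. Let $x=x^{(1)}+\dots+x^{(k)}$ be the decomposition along the eigenspaces of the symmetric matrix $\bar A$. Then {\rm(Bar)} holds if and only if, almost surely, $\phi_\theta(x)=\sum_j\phi_{\theta,j}(x^{(j)})$ for some convex functions $\phi_{\theta,j}$.
\end{coro}

\begin{proof}
By Theorem \ref{th:main} and Remark \ref{re:comm}, (Bar) holds if and only if the measure $D^2\phi_\theta$ almost surely commutes with $\bar A$. This means that its blocks between distinct eigenspaces vanish, which is equivalent to the stated decomposition.
\end{proof}

\subsection{Deformations with a nondegenerate mean}

\begin{coro}\label{co:rigid}
Let $d\ge3$, let $\supp\mu_0$ be convex with interior $U$, and suppose that $\bar\phi\in C^\infty(U)$. Let $O\subset U$ be a connected open set on which $D^2\bar\phi$ has simple eigenvalues $\lambda_1<\dots<\lambda_d$, with unit eigenvectors $e_i$ such that
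\[
D^3\bar\phi(e_i,e_j,e_k)\ne0\qquad\text{for all distinct }i,j,k .
\]
If {\rm(Bar)} holds, then almost surely there are $a_\theta,b_\theta\in\RR$ and $c_\theta\in\RR^d$ with
\[
T_\theta=a_\theta\bar T+b_\theta I+c_\theta\quad\text{on }O .
\]
If $O=U$ and Assumption \ref{as:range} holds, the converse is true.
\end{coro}

\begin{proof}
Write $u=\phi_\theta$ and $v=\bar\phi$. Step a) in the proof of Theorem \ref{th:main} gives (Comm). Locally the $e_i$ can be chosen smooth, and Remark \ref{re:comm} gives $D^2u=\sum_i\kappa_i\,e_i\otimes e_i$, where the $\kappa_i$ are measures. The computations below are linear in $u$ with smooth coefficients, so they are valid for distributions.

For $j\ne k$, differentiating $D^2u(e_j,e_k)=0$ along $e_i$ yields
\[
D^3u(e_i,e_j,e_k)=(\kappa_j-\kappa_k)\la\partial_{e_i}e_j,e_k\ra .
\]
The same formula holds for $v$, with $\lambda$ in place of $\kappa$. Hence
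\[
D^3u(e_i,e_j,e_k)=s_{jk}\,D^3v(e_i,e_j,e_k),\qquad s_{jk}=\frac{\kappa_j-\kappa_k}{\lambda_j-\lambda_k}.
\]
By the symmetry of third derivatives and the nondegeneracy condition, $s_{jk}=s_{ik}$ for distinct $i,j,k$. So all the $s_{jk}$ equal one distribution $a$, and $D^2u=aD^2v+bI$ for some distribution $b$.

Differentiate this identity, and equate the expressions obtained for $D^3u(e_i,e_j,e_j)$ and $D^3u(e_j,e_i,e_j)$. This gives $\lambda_j\partial_{e_i}a+\partial_{e_i}b=0$ for all $j\ne i$. For each $i$ there are at least two such $j$, with different $\lambda_j$, so $\nabla a=\nabla b=0$. Thus $a$ and $b$ are constant on $O$, and $u-av-bq$ is affine there. The converse follows from Theorem \ref{th:main}, since such maps satisfy \eqref{eq:comm}.
\end{proof}

At a given point, the nondegeneracy condition holds for an open dense set of values of $(D^2\bar\phi,D^3\bar\phi)$. On a bounded $U$ it holds everywhere, for small $\varepsilon\ne0$, when $\bar\phi(x)=\frac12\sum_i i\,x_i^2+\varepsilon\sum_{i<j<k}x_ix_jx_k$.

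\subsection{Populations for which every reference is suitable}

In dimension one, (Bar) holds whatever the reference measure \cite[Theorem 3.1]{BK}. In higher dimension this property singles out the location-scale models.

\begin{coro}
Let $d\ge2$, and suppose that the barycenter $\mu^*$ is unique and absolutely continuous. Then {\rm(Bar)} holds for every reference measure if and only if, almost surely, $\mu_\theta=(a_\theta I+c_\theta)\#\mu^*$ with $a_\theta\ge0$ and $c_\theta\in\RR^d$.
\end{coro}

\begin{proof}
We first note that $\bar T$ is always an optimal map. Indeed, $\int\la T_\theta(x),x'-x\ra\,d\pi(x,x')\le0$ for every coupling $\pi$ of $\mu_0$ with itself. This inequality passes to $\bar T$, and every plan between $\mu_0$ and $\bar\mu$ is the law of $(x',\bar T(x))$ under such a $\pi$.

Suppose that (Bar) holds for every reference, and let $S_\theta$ be the optimal map from $\mu^*$ to $\mu_\theta$. Take $\mu_0=Q\#\mu^*$, where $Q$ is a symmetric positive definite matrix with rational entries. By uniqueness of optimal maps, $\bar T=Q^{-1}$, and (Opt) gives $T_\theta=S_\theta\circ Q^{-1}$. Since $T_\theta$ is monotone,
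\[
\la S_\theta(z)-S_\theta(z'),Q(z-z')\ra\ge0 .
\]
Almost surely, this holds for all $z,z'$ in a set $Z_\theta$ of full $\mu^*$-measure and all such $Q$, hence for all positive semidefinite $Q$. Taking $Q=e\otimes e$ for all vectors $e$, we get $S_\theta(z)-S_\theta(z')=a(z,z')(z-z')$ with $a(z,z')\ge0$. The three coefficients attached to a nondegenerate triangle are equal. As $Z_\theta$ is not contained in finitely many lines, $a$ is constant, which gives the stated form.

Conversely, assume that form. The parameters $a_\theta$ and $c_\theta$ are determined by the mean and variance of $\mu_\theta$, so they are measurable and square integrable. Let $\bar a$ and $\bar c$ be their expectations. We have $\bar a>0$, since otherwise $\mu^*$ would be a Dirac mass. If $T^*$ is the optimal map from $\mu_0$ to $\mu^*$, then $T_\theta=a_\theta T^*+c_\theta$. Theorem \ref{th:general} applies with $\psi_\theta(z)=(a_\theta/\bar a)\,q(z)+\la c_\theta-a_\theta\bar c/\bar a,z\ra$.
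\end{proof}

\section{Beyond H\"older continuous mean maps}\label{sec:persp}

Condition (Curl) is exact for every continuous mean map in the setting of Theorem \ref{th:main}(ii). We do not know whether the linear equation (Comm) remains sufficient when $\bar T$ is merely continuous, or whether the exponent $1/3$ is a true threshold.

When $\bar T$ has jumps, or when Assumption \ref{as:range} fails, Theorem \ref{th:general} still decides whether averaging gives a barycenter, but its criterion is global. Propositions \ref{pr:boundary} and \ref{pr:jump} show that (Opt) is then not enough. It would be useful to identify the additional conditions that have to be imposed on the jump set and at the boundary.

\end{document}
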